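# Prior-Robust Text Analysis with Short Documents and Rare Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topic models are set-identified. Ke, Montiel Olea and Nesbit therefore propose reporting the range of a functional over all Non-negative Matrix Factorizations, and justify this for infinitely long documents. This paper studies what can be learned when documents have $N$ words and the average term appears $M$ times. The number of topics is fixed. First, suppose the corpus follows Latent Dirichlet Allocation with linearly independent topics, but the analyst leaves the distribution of topic compositions unrestricted. Infinitely many documents then identify the factorization set up to a margin of order $N^{-2}$. If the true topics have anchor words, the rescaled identified set converges to a box whose sides are squared zeros of Bessel functions. Second, we find the minimax rate for learning the factorization range of quadratic averages of topic compositions, with the lower bound attained by a Herfindahl contrast. The same rate measures the remaining influence of the prior. This result assumes comparable term frequencies, a well-conditioned model, no isolated documents or terms, and a stable range. It also requires $N$ and $M$ to exceed a constant and to be at most polynomial in the numbers of documents and terms. As both numbers grow, the range can be learned if and only if $N\to\infty$, however slowly, even if $M$ stays bounded.

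Keywords: Text as Data, Set-Identification, Robust Bayes, Non-negative Matrix Factorization, Moment Problems, Minimax Rates.

# 1 INTRODUCTION

Economic corpora tend to consist of short passages written in a large vocabulary. The monetary policy transcripts studied by Hansen, McMahon and Prat (2018) contain about 46,000 interjections of roughly 100 words. Pooling passages produces longer documents, but it does not make any term appear more often.

Such corpora are commonly summarized with the Latent Dirichlet Allocation (LDA) model of Blei, Ng and Jordan (2003). Ke, Montiel Olea and Nesbit (2019), henceforth KMN, show that its parameters are set-identified. They fix a prior on the matrix $P$ of term-document probabilities and vary the rest of the prior. They then approximate the range of posterior means of a functional by its range over the Non-negative Matrix Factorizations (NMF) of the sample frequencies.

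Their approximation holds the vocabulary size $V$ and the number of documents $D$ fixed, and sends the document length $N$ to infinity. In that limit $P$ is known and its prior is irrelevant. Actual corpora are far from this limit. The difficulty is serious because the factorization range depends on the *most extreme* documents and terms, and in a large corpus the most extreme sample frequencies can be mostly noise.

This paper asks how much text is needed to learn the factorization range, and how much the prior on $P$ matters until then. The number of topics is fixed throughout.

Theorem 1 concerns identification. Let the data come from LDA with linearly independent topics, and let the analyst entertain every distribution of topic compositions. With infinitely many documents, the identified set lies between two factorization sets, each relaxed by a margin of order $N^{-2}$. If the true topics have anchor words, we obtain the exact limit. To first order, a topic can absorb a share $j(\alpha_k)^2/N^2$ of topic $k$ without being detected, and no more. Here $\alpha_k$ is the Dirichlet parameter and $j(\alpha)$ is the first positive zero of the Bessel function $J_{\alpha-1}$.

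Theorem 2, the main result, concerns finite corpora. Let $M=ND/V$ be the average number of occurrences of a term, and define

$$
r(n,m)=\frac{\log^2(n+m)}{\sqrt{(n+m)\,m^3}},\qquad m_{\rm doc}=\min\{N,\log D\},\qquad m_{\rm term}=\frac{\log V}{\log\big(e+(\log V)/M\big)},
$$

$$
\rho=r(N,m_{\rm doc})+r(M,m_{\rm term}). \tag{1}
$$

We show that $\rho$ is the minimax rate for estimating the factorization range. It is also the order of the largest disagreement between robust Bayesians whose priors on $P$ fit the corpus comparably well. The upper bounds cover quadratic averages of topic compositions, and the lower bounds hold for a before-and-after comparison of Herfindahl indices. The theorem needs four regularity conditions (Definition 1). It also needs $N$ and $M$ to exceed a constant and to be at most polynomial in $D$ and $V$, respectively.

For comparison, estimating every document and every term separately gives the error bound $\sqrt{\log D/N}+\sqrt{\log V/M}$. This vanishes only if $N\gg\log D$ and $M\gg\log V$. The rate $\rho$ vanishes whenever $N,V,D\to\infty$, even with bounded $M$.

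Theorem 3 provides an algorithm that attains the rate. It tests the sign restrictions of each candidate factorization by applying a Chebyshev polynomial to majority votes taken within documents and within terms.

RELATED WORK: Most statistical theory for topic models imposes point identification. The identifying restriction may be anchor words (Arora, Ge and Moitra, 2012; Bing, Bunea and Wegkamp, 2020), a minimum-volume condition (Chen et al., 2023), or the Dirichlet family itself (Anandkumar et al., 2012; Nguyen and Ho, 2026). Nguyen (2015) studies the convex hull of the topics when compositions fill the simplex. Our analyst imposes none of these restrictions. Theorem 1 is closer in spirit to the analysis of short panels by Honoré and Tamer (2006) and Chernozhukov et al. (2013). With two topics it reduces to classical Gaussian quadrature.

Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate a binomial mixing distribution in Wasserstein distance, at rates $1/N$ and $1/\sqrt{N\log D}$ depending on the regime. We need only the edge of such a distribution. Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) study edges under additive noise.

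Pairing polynomial estimators with moment-matching priors is an established method; see Lepski, Nemirovski and Spokoiny (1999) and, with Chebyshev polynomials, Wu and Yang (2019) and Ali (2026). Our preliminary step borrows from Guédon and Vershynin (2016) the use of Grothendieck's inequality on sparse data. To our knowledge, the limit set in Theorem 1 and the rate (1) are new.

Section 2 sets up the model. Section 3 treats identification, Section 4 the influence of the prior, and Section 5 the algorithm. Section 6 illustrates the results and Section 7 concludes. Proofs are in the Supplementary Material.

NOTATION: $\Delta$ is the probability simplex in $\mathbb R^K$, and $\mathbf 1$ is a vector of ones. For a matrix $X$, $\operatorname{conv}(X)$ is the convex hull of its columns, $\|X\|$ its operator norm, and $\sigma_K(X)$ its $K$-th singular value. Inequalities between arrays are entrywise. For an interval $I$, we write $I\pm t=I+[-t,t]$. $T_m$ is the Chebyshev polynomial of degree $m$.

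# 2 STATISTICAL MODEL

There are $D$ documents, $V$ terms and $K\ge2$ topics. Let $\Gamma_K$ be the set of pairs $(B,\Theta)$ of column stochastic matrices of sizes $V\times K$ and $K\times D$. The columns of $B$ are the topics, and the column $\theta_d$ of $\Theta$ is the composition of document $d$. Write $P=B\Theta$. Document $d$ consists of $N$ words drawn from the column $p_d$ of $P$, and all words are independent given $P$.

We consider functionals of the form

$$
\lambda(\Theta)=\frac1D\sum_{d=1}^D\theta_d'H_d\theta_d,\qquad \|H_d\|\le1, \tag{2}
$$

where the matrices $H_d$ are known. Up to scale, this includes the coefficients in a regression of the Herfindahl index $\theta_d'\theta_d$ on bounded, well-conditioned covariates. KMN's application is a regression of this kind.

The simplest example is the *Herfindahl contrast*. It sets $H_d=w_dI$, with $w_d=-1$ for the first $\lfloor D/2\rfloor$ documents, $w_d=1$ for the last $\lfloor D/2\rfloor$, and $w_d=0$ for any remaining one.

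The *factorization range* $\Lambda(P)=[\underline\lambda(P),\overline\lambda(P)]$ runs from the minimum to the maximum of $\lambda$ over $\{(B,\Theta)\in\Gamma_K:B\Theta=P\}$.

# 3 IDENTIFICATION

In this section only, the compositions are independent draws from a distribution $G$ on $\Delta$. The true topics $B_0$ have rank $K$, and the true distribution $G_0$ is Dirichlet$(\alpha_1,\dots,\alpha_K)$.

Infinitely many documents reveal the law of one document with $N$ words. The identified set $\mathcal I_N$ collects the column stochastic $V\times K$ matrices $B$ that reproduce this law for *some* $G$.

For $t\in\mathbb R_+^K$ define

$$
\Delta(t)=\{\theta\in\Delta:\theta\ge t\},\qquad 
\mathcal N(t)=\{B\text{ column stochastic}:B_0\Delta(t)\subseteq\operatorname{conv}(B)\}.
$$

Thus $\mathcal N(0)$ is the factorization set for infinitely long documents. The larger set $\mathcal N(t)$ ignores documents close to the boundary of the simplex. Put $\chi_k=j(\alpha_k)^2$ and $\chi=(\chi_1,\dots,\chi_K)$.

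**Theorem 1.** *Fix $B_0$ of rank $K$ and $\alpha_1,\dots,\alpha_K>0$.*

*(a) There is a constant $C$ such that, for every $\delta\in(0,1)$ and all large $N$,*

$$
\mathcal N\big((1-\delta)\chi/N^2\big)\subseteq\mathcal I_N\subseteq\mathcal N\big(C\mathbf 1/N^2\big).
$$

*(b) Suppose every true topic has an anchor word, that is, a term with positive probability under that topic only. For large $N$, each $B\in\mathcal I_N$ has a unique column ordering in which $B=B_0Q$, with $Q$ column stochastic and every $Q_{kk}>1/2$. In Hausdorff distance,*

$$
\big\{(N^2Q_{kl})_{k\ne l}:B\in\mathcal I_N\big\}\longrightarrow\prod_{k\ne l}[0,\chi_k].
$$

*Proof.* See Section A.1. □

Documents of length $N$ reveal the moments of $B_0\theta$ up to order $N$. For one topic share, Gaussian quadrature says how far a distribution with those moments can stay from zero. The substance of the theorem is that all $K$ of these distances can be attained *simultaneously*, to first order, although the shares must add to one.

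In part (b), infinitely long documents would identify the topics up to labels. At large finite $N$, the identified set has dimension $K(K-1)$.

# 4 PRIOR ROBUST BAYESIAN ANALYSIS

We now treat $\Theta$ as an unknown matrix, with no assumption on how it was generated. Let $\bar p=P\mathbf 1/D$ be the average document, and define the shrunken matrix

$$
P_t=(1-t)P+t\,\bar p\mathbf 1'.
$$

Shrinking the topics toward $\bar p$ preserves non-negativity and leaves $\Theta$ unchanged. Hence $\Lambda(P_t)$ grows with $t$.

**Definition 1.** *Fix $a\ge1$ and $\kappa\ge1$. The class $\mathcal P$ consists of the matrices $P=B\Theta$, with $(B,\Theta)\in\Gamma_K$, that satisfy the following conditions.*

- *(A1) Comparable frequencies: $P_{vd}\le\kappa/V$ and $\bar p_v\ge1/(\kappa V)$ for all $v,d$.*
- *(A2) Conditioning: $\sigma_K(P)\ge\kappa^{-1}\sqrt{D/V}$.*
- *(A3) No isolated documents or terms: for every $h\in(0,1]$, each column of $P$ is within $\ell_1$ distance $h$ of at least $h^aD/\kappa$ columns, itself included. Likewise, each row of $(V/D)P$ is within $\ell_1$ distance $h$ of at least $h^aV/\kappa$ rows.*
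- *(A4) Stable range: $\Lambda(P_t)\subseteq\Lambda(P)\pm\kappa t$ for $0\le t\le1/\kappa$.*

These conditions do not imply point identification. Condition (A3) is a finite-sample analogue of the boundary regularity in Nguyen (2015). Condition (A4) excludes jumps in the range. The endpoints of $\Lambda(P_t)$ are monotone and bounded, so for any $P$ and almost every $t$, the matrix $P_t$ satisfies (A4) with some finite constant.

Let $\pi$ be a prior on $\mathcal P$, and let $f_\pi(\mathbf w)$ be the marginal probability of the corpus $\mathbf w$. Consider all priors on $(B,\Theta)$ that induce $\pi$. By Giacomini and Kitagawa (2021, Theorem 2), their posterior means for $\lambda$ span the interval

$$
R_\pi(\mathbf w)=\Big[\,\mathbb E_\pi\big(\underline\lambda(P)\mid\mathbf w\big),\ \mathbb E_\pi\big(\overline\lambda(P)\mid\mathbf w\big)\Big].
$$

Let $d_H$ be the Hausdorff distance between intervals. We measure the influence of $\pi$ by

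$$
\mathcal S=\sup_{\pi,\pi'}\sum_{\mathbf w}\min\{f_\pi(\mathbf w),f_{\pi'}(\mathbf w)\}\;d_H\big(R_\pi(\mathbf w),R_{\pi'}(\mathbf w)\big).
$$

The weight discounts corpora that discredit either prior. For example, suppose the data come from $\pi$. On the event that the Bayes factor of $\pi'$ against $\pi$ is at least $b\le1$, the expected disagreement is at most $\mathcal S/b$.

The frequentist counterpart is the minimax risk over possibly randomized interval estimators,

$$
\mathcal R=\inf_{\widehat\Lambda}\sup_{P\in\mathcal P}\mathbb E_P\,d_H\big(\widehat\Lambda,\Lambda(P)\big).
$$

**Theorem 2.** *Fix $K\ge2$, $a\ge1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $K$. There are positive constants $C_0,c,C$, depending only on $(K,a,\kappa)$, such that the following holds whenever*

$$
C_0\le N\le D^\kappa\qquad\text{and}\qquad C_0\le M\le V^\kappa. \tag{3}
$$

*For every functional (2), $\mathcal S\le2\mathcal R\le C\rho$. For the Herfindahl contrast,*

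$$
c\rho\le\mathcal S\le2\mathcal R\le C\rho .
$$

*Proof.* See Section A.3. □

The two parts of $\rho$ have the following orders.

| Regime | Contribution to $\rho$ |
|---|---|
| Documents, $N\le\log D$ | $(\log N)^2/N^2$ |
| Documents, $N\ge\log D$ | $(\log N)^2/\sqrt{N\log^3D}$ |
| Terms, $M$ bounded | $(\log\log V)^4/(\log V)^2$ |
| Terms, $M\ge\log V$ | $(\log M)^2/\sqrt{M\log^3V}$ |

Let $V,D\to\infty$ subject to (3). For the Herfindahl contrast, the prior on $P$ then stops mattering if and only if $N\to\infty$.

The asymmetry between documents and terms has a simple source. No document has more than $N$ words, so moments above order $N$ are never revealed. Term counts are random, and a large vocabulary contains some terms that happen to appear far more than $M$ times. Those terms reveal higher moments.

# 5 ROBUST ALGORITHM FOR TEXT ANALYSIS

Split each document into four folds of $\lfloor N/4\rfloor$ words, and let $\widehat P_1,\dots,\widehat P_4$ be their frequency matrices. The tuning constants below depend only on $(K,a,\kappa)$ and are chosen in Section A.2.

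## 5.1 Testing a sign restriction

The same test is used for documents and for terms. We call the objects being tested *units*.

- For documents, a *score* is a vector $u\in[-1,1]^V$. Set $x=P'u$ and $(S,n,m_*)=(D,N,m_{\rm doc})$.
- For terms, a score is a vector $z\in[-1,1]^D$. Set $x=(V/D)Pz$ and $(S,n,m_*)=(V,M,m_{\rm term})$.

The null hypothesis is that $x_i\ge0$ for all $S$ units. Put $\varepsilon=C_1r(n,m_*)$.

**Algorithm 1** Sign test, using fold 3

1. If $n\ge S^{c_0}$, compute $\hat x$ from $\widehat P_3$, reject when $\min_i\hat x_i<-\varepsilon$, and stop. Otherwise set $m=\lfloor c_1m_*\rfloor$.
2. Turn each word into an independent $\pm1$ coin, and give each unit $m$ blocks of coins.
   - *Documents:* an occurrence of term $v$ gives a coin with mean $u_v$. Cut each document into $m$ equal blocks, discarding the remainder. Set $s=1$.
   - *Terms:* a word in document $d$ gives a coin with mean $z_d$. Assign it to a uniformly random block of its term. Set $s=\min\{1,\kappa\lfloor N/4\rfloor D/(Vm)\}$.
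3. Let $Y_{ij}\in\{-1,0,1\}$ be the sign of the sum of the coins in block $j$ of unit $i$.
4. Expand $T_m(1-2y/s)=\sum_{j=0}^ma_jy^j$ and set $g_i=\sum_{j=0}^m a_jY_{i1}\cdots Y_{ij}$.
5. Reject when $S^{-1}\sum_ig_i>2$.

The mean of a vote has the sign of $x_i$. The Chebyshev polynomial is bounded on units that satisfy the restriction and grows rapidly on units that violate it. A small fraction of violators can therefore be detected without locating any of them.

## 5.2 Computing the range

Let $\|X\|_\square$ be the maximum of $u'Xz$ over $u\in[-1,1]^V$ and $z\in[-1,1]^D$. By Grothendieck's inequality, its semidefinite relaxation is a norm satisfying $\|X\|_\square\le\|X\|_{\rm sdp}\le2\|X\|_\square$ (Alon and Naor, 2006). Put $\kappa_1=2\kappa^5$ and $\delta_0=\kappa_1^{-5}/(8K)$.

**Algorithm 2** Estimating $\Lambda(P)$

1. Minimize $\|X-\widehat P_1\|_{\rm sdp}$, to accuracy $\delta_0D$, over $0\le X\le\kappa/V$. Call the solution $\widetilde P$. Let $U$ and $Z$ hold its $K$ leading left and right singular vectors, multiplied by $\sqrt V/\kappa_1^2$ and $\sqrt D/\kappa_1^2$.
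2. Set $\widehat A=U'\widehat P_2Z/D$.
3. List the $K\times K$ matrices $W$ whose first $K-1$ rows have entries in $\rho\mathbb Z\cap[-1,1]$, and which satisfy $\mathbf 1'W=\mathbf 1'Z/D$ and $\|W^{-1}\|\le C_2$. Put $L_W=W\widehat A^{-1}U'$.
4. Add $C_3\rho$ to every entry of $L_W$ and of $ZW^{-1}$, and divide by $C_4$. Use the rows of the first matrix as document scores and the columns of the second as term scores. Keep $W$ if Algorithm 1 accepts all $2K$ scores.
5. For each kept $W$, compute $\hat\lambda_W=D^{-1}\sum_d(L_W\hat p_{3,d})'H_d(L_W\hat p_{4,d})$.
6. Let $\widehat\Lambda$ be the smallest interval containing all the values $\hat\lambda_W\pm C_5\rho$, intersected with $[-1,1]$. If a step is undefined or the result is empty, set $\widehat\Lambda=[-1,1]$.

The algorithm uses one convex program, one singular value decomposition, and at most $(3/\rho)^{K^2}$ candidates.

**Theorem 3.** *Fix $K\ge2$ and $a,\kappa\ge1$. There are constants $C_0$ and $C$ such that the following holds under (3), for every functional (2) and every $P=B\Theta$ with $(B,\Theta)\in\Gamma_K$. Under (A1)–(A2), $\Lambda(P)\subseteq\widehat\Lambda$ with probability at least $1-\rho$. Under (A1)–(A3), with probability at least $1-\rho$,*

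$$
\Lambda(P)\subseteq\widehat\Lambda\subseteq\Lambda(P_{C\rho})\pm C\rho .
$$

*Proof.* See Section A.2. □

Theorem 3 does not use (A4). The interval covers the entire factorization range even where that range is discontinuous in $P$.

# 6 ILLUSTRATION

A two-term example shows why factorizing the sample frequencies can mislead. Let $V=K=2$, and let all entries of $P$ lie in $[1/4,3/4]$. If $4^N/D\to0$, then with probability tending to one the sample frequency matrix contains both $(1,0)'$ and $(0,1)'$ as columns. Its only column stochastic factorizations have $B$ equal to a permutation matrix. The resulting range for the Herfindahl contrast is a single point, however wide $\Lambda(P)$ may be. This example lies outside (3), but it isolates the effect of extreme sample frequencies.

For orders of magnitude, KMN's first corpus has $V=9{,}000$, $D=148$ and $N\approx870$. Thus $M\approx14$ and $\sqrt{\log V/M}\approx0.8$. Its documents are long, but its terms are close to the transition at $M=\log V$.

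Their Dirichlet parameter is $1.25$, for which $\chi_k\approx7.7$. At $N=100$, the leading term in Theorem 1(b) is about $0.0008$ for each ordered pair of topics. These figures locate the application among the regimes. They are not numerical guarantees, because Theorem 1 is asymptotic and the constants in Theorem 2 have not been evaluated.

# 7 CONCLUSION

Fixing a prior on the term-document probabilities is harmless when those probabilities can be estimated accurately. Under the conditions of Theorem 2, much less is needed. The influence of that prior on the robust range is at most of order $\rho$, this order is attained, and an estimator that uses no prior achieves it.

The analysis takes the number of topics as fixed and known, and assumes documents of equal length. Condition (A1) also excludes vocabularies with very unequal term frequencies. How the rate changes without these restrictions remains open.

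# A Supplementary Material

## A.1 Proof of Theorem 1

We use classical facts about the $n$-point Gauss rule for the weight $x^{\alpha-1}(1-x)^{\alpha'-1}$ on $[0,1]$, where $\alpha,\alpha'>0$ are fixed (Szegő, 1975, Section 3.4 and Theorems 8.1.2 and 8.9.1). The rule has positive weights and is exact up to degree $2n-1$. Its nodes $x_1<\dots<x_n$ satisfy

$$
4n^2x_1\to j(\alpha)^2,\qquad x_i=\sin^2\frac{i\pi+O(1)}{2n}\quad\text{uniformly in }i. \tag{4}
$$

Let $p$ be the Lagrange polynomial of the node $x_i$. By exactness, the weight of $x_i$ is the weighted integral of $p^2$. Moreover, the density proportional to $p^2$ times the weight function has mean $x_i$.

**Lemma 1.** *For $\delta\in(0,1)$ and all large $N$, some probability measure on $\Delta_N=\Delta((1-\delta)\chi/N^2)$ has the same moments as $G_0$ up to order $N$.*

*Proof.* The moment vectors of probability measures on $\Delta_N$ form a compact convex set. By separation, it suffices to show that $\int f\,dG_0\ge0$ for every polynomial $f$ of degree at most $N$ that is non-negative on $\Delta_N$. Normalize $\max_\Delta|f|=1$. Constants below do not depend on $f$ or $N$.

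STEP 1 (a product rule). Choose $\eta\in(0,1/4)$ with $(1+3\eta)^{-2}>1-\delta$. Let $\phi\ge0$ be smooth and supported in $[1-\eta,1]$, with $\phi(1-\eta/2)=1$. For $\gamma\in\mathbb R_+^K$, write $|\gamma|=\sum_k\gamma_k$ and

$$
F(\gamma)=f(\gamma/|\gamma|)\,\phi(|\gamma|).
$$

Changing variables to $|\gamma|$ and $\gamma/|\gamma|$ gives

$$
\int F(\gamma)\prod_k\gamma_k^{\alpha_k-1}\,d\gamma=c_\phi\int f\,dG_0,\qquad c_\phi>0. \tag{5}
$$

Let $n=\lceil(1+3\eta)N/2\rceil$. For $b\in[1,1+\eta]^K$, let $\mathcal Q_b$ be the product of the $n$-point Gauss rules for the weights $x^{\alpha_k-1}$ on $[0,b_k]$.

At a node with $\phi(|\gamma|)\ne0$, (4) gives $\gamma_k/|\gamma|\ge\gamma_k\ge(1-\delta)\chi_k/N^2$ for large $N$. Hence every term of $\mathcal Q_b(F)$ is non-negative.

STEP 2 (the rule is nearly exact). We claim that $\mathcal Q_b(F)$ differs from (5) by $O(N^{-L})$ for every fixed $L$, uniformly in $b$.

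Replace integrals by rules one coordinate at a time. The rules are positive and have bounded mass. It therefore suffices to approximate $F$ uniformly within $O(N^{-L})$ by a polynomial of degree at most $2n-1$ in $\gamma_k$, with the other coordinates fixed.

Let $R$ be the sum of those other coordinates. If $R>1$ then $F=0$, so assume $R\le1$. Put $\gamma_k=b_k\sin^2t$ and $\omega(t)=\arg(\sqrt R+\mathrm i\sqrt{b_k}\sin t)$. Then

$$
\gamma/|\gamma|=e_k\sin^2\omega+\theta^\circ\cos^2\omega
$$

for a fixed $\theta^\circ\in\Delta$. Consequently,

$$
F=\sum_{|l|\le N}c_l\,e^{2\mathrm il\omega(t)}\,\phi(R+b_k\sin^2t),\qquad |c_l|\le1.
$$

On the support of the last factor, $R+b_k\sin^2t\ge1-\eta$. There each derivative of $\omega$ is bounded uniformly in $R$ and $b_k$, and

$$
|\omega'|=\frac{\sqrt{Rb_k}\,|\cos t|}{R+b_k\sin^2t}\le\frac{\sqrt{1+\eta}}{1-\eta}\le1+2\eta .
$$

For $|l|\le N$ and $|q|\ge2n$, the phase $(l/q)\omega(t)-t$ thus has derivative at least $\eta/(1+3\eta)$ in absolute value. Integrating by parts $L+2$ times over $[0,2\pi]$ shows that the Fourier coefficient of $F$ at $e^{2\mathrm iqt}$ is $O(N|q|^{-L-2})$.

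As a function of $t$, $F$ is even and $\pi$-periodic. Its Fourier sum over $|q|<2n$ is therefore a polynomial of degree at most $2n-1$ in $\gamma_k$. The remainder is $O(N^{-L})$, which proves the claim.

STEP 3 (one node contributes enough). Fix a large constant $A\ge\max_k\chi_k$. Join the center of $\Delta$ to a maximizer of $|f|$. All but a fraction $KA/N^2$ of this segment lies in $\Delta(A\mathbf 1/N^2)\subseteq\Delta_N$.

By Chebyshev's extremal inequality, extending an interval by a fraction $O(N^{-2})$ multiplies the maximum of a polynomial of degree $N$ by at most $T_N(1+O(N^{-2}))=O(1)$. Hence $f(\theta^*)\ge c>0$ at some $\theta^*\in\Delta(A\mathbf 1/N^2)$.

Put $\gamma^*=(1-\eta/2)\theta^*$. If $A$ is large enough, (4) shows that the $k$-th rule on $[0,1]$ has a node in $[\gamma_k^*/(1+\eta),\gamma_k^*]$. We can thus choose $b$ so that $\gamma^*$ is a node of $\mathcal Q_b$.

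By Markov's inequality for polynomials, each Lagrange polynomial has absolute value at least $1/2$ on some interval of length $c/n^2$. Every weight is therefore at least $N^{-C}$, and $\mathcal Q_b(F)\ge N^{-C'}$. Taking $L>C'$ in Step 2 shows that (5) is positive. □

*Proof of Theorem 1.* The law of a document determines, and is determined by, the moments of $B\theta$ up to order $N$. For $N\ge2$, matching second moments forces $B=B_0Q$ with $Q$ invertible and $\mathbf 1'Q=\mathbf 1'$. A column stochastic matrix $B_0Q$ then belongs to $\mathcal I_N$ exactly when some probability measure on $\operatorname{conv}(Q)$ has the moments of $G_0$ up to order $N$. Lemma 1 gives the first inclusion in (a).

Now let $B_0Q\in\mathcal I_N$. Suppose $h$ is the square of a polynomial, with $\deg h\le N-1$ and $\int h\,dG_0>0$. Moment matching gives

$$
\frac{\int\theta\,h\,dG_0}{\int h\,dG_0}\in\operatorname{conv}(Q). \tag{6}
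$$

Take $h=p(\theta_k)^2$, where $p$ belongs to the largest node of the $\lfloor N/2\rfloor$-point rule for the Beta law of $\theta_k$. The point (6) lies in $\Delta$, and by (4) its $k$-th coordinate is $1-O(N^{-2})$.

These $K$ points are the columns of a matrix $I+O(N^{-2})$, whose inverse has the same form. Their convex hull therefore contains $\Delta(C\mathbf 1/N^2)$. This proves (a).

For (b), anchor words make $B_0Q\ge0$ equivalent to $Q\ge0$. By the previous argument, each row of $Q$ has an entry $1-O(N^{-2})$. After a unique reordering of columns, $Q=I+O(N^{-2})$, uniformly over $\mathcal I_N$.

Fix $k\ne l$. A point $\theta=Q\xi$ with $\xi\in\Delta$ has $\theta_k\ge Q_{kl}\xi_l$ and $\theta_l\le\xi_l+O(N^{-2})$. Thus

$$
\theta_k\ge Q_{kl}\big(\theta_l-O(N^{-2})\big)\quad\text{on }\operatorname{conv}(Q). \tag{7}
$$

Fix an even integer $q$, and let $\alpha_0=\sum_k\alpha_k$. Under the law proportional to $\theta_l^q\,dG_0$, the share $\theta_k$ is Beta$(\alpha_k,\alpha_0-\alpha_k+q)$, and

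$$
\mathbb E(\theta_l\mid\theta_k)=\mu_q(1-\theta_k),\qquad \mu_q=\frac{\alpha_l+q}{\alpha_0-\alpha_k+q}.
$$

Let $p$ belong to the smallest node $x_1$ of the $\lfloor(N-q)/2\rfloor$-point rule for this Beta law. With $h=\theta_l^q\,p(\theta_k)^2$, the point (6) has coordinates $\theta_k=x_1$ and $\theta_l=\mu_q(1-x_1)$. By (4) and (7),

$$
\limsup_{N\to\infty}\ \sup_{\mathcal I_N}N^2Q_{kl}\le\chi_k/\mu_q .
$$

Letting $q\to\infty$ gives the upper bound $\chi_k$.

Conversely, let $Q$ be column stochastic with $N^2Q_{kl}\le(1-2\delta)\chi_k$ for all $k\ne l$. Since $Q^{-1}=2I-Q+O(N^{-4})$, every $\theta\in\Delta_N$ satisfies

$$
(Q^{-1}\theta)_k\ge\delta\chi_k/N^2-O(N^{-4})\ge0
$$

for large $N$. Hence $\Delta_N\subseteq\operatorname{conv}(Q)$, and $B_0Q\in\mathcal I_N$ by Lemma 1. As $\delta$ is arbitrary, (b) follows. □

## A.2 Proof of Theorem 3

From now on, $c$ and $C$ denote positive constants that depend only on $(K,a,\kappa)$. The constant $C_0$ is chosen last. By (3), increasing it makes $N,M,V,D$ all large.

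For both kinds of unit, $m_*\le\log S$, and one of three cases holds:

- $m_*\ge\frac12\log S$;
- $m_*=n$;
- $n<\log S$ and $m_*\ge\log S/\log(e+\log S)$.

Together with $n\le S^\kappa$, these give

$$
\log(n+m_*)\le Cm_*,\qquad (n+m_*)^{-2}\le r(n,m_*)\le C\sqrt{\frac{\log(n+m_*)}{n+m_*}}. \tag{8}
$$

In particular, $\rho$ is small when $C_0$ is large, and $\rho\ge S^{-C}$ for both $S=D$ and $S=V$. The same cases show that, for any $\eta>0$, choosing $c_0$ small and $C_0$ large ensures

$$
\log(n+m_*)\le\eta m_*\quad\text{whenever }n<S^{c_0}. \tag{9}
$$

**Lemma 2.** *Let $\psi_b(x)$ be the expected sign of the sum of $b\ge1$ independent $\pm1$ coins with mean $x$. Then $\psi_b$ is odd, and $\psi_b(x)\ge\frac14\min\{1,x\sqrt b\}$ for $x\ge0$.*

*Proof.* Oddness follows by symmetry. For $b=2k+1$, differentiating the binomial tail gives

$$
\psi_b'(x)=b\binom{2k}{k}4^{-k}(1-x^2)^k .
$$

This is non-negative, and it is at least $\sqrt{b/8}$ on $[0,b^{-1/2}]$. For even $b$, the sign of the sum equals the average of the $b$ leave-one-out signs. Hence $\psi_b=\psi_{b-1}$, and $b-1\ge b/2$. □

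**Lemma 3.** *Assume (3) and (A1), and fix $L>0$. The constants can be chosen, depending also on $L$, so that the following holds for each fixed score with probability at least $1-S^{-L}$. Algorithm 1 accepts if $\min_ix_i\ge0$. Under (A3), it rejects if $\min_ix_i\le-2\varepsilon$.*

*Proof.* We choose $c_1$, then $c_0\le1/2$, then $C_1\ge1$.

STEP 1 (large $n$). Suppose $n\ge S^{c_0}$. Each $\hat x_i$ is an unbiased sum of independent terms bounded by $C/n$, with variance at most $C/n$. Bernstein's inequality gives $\max_i|\hat x_i-x_i|\le C\sqrt{\log S/n}$ with the required probability. In this case $\sqrt{\log S/n}\le Cr(n,m_*)$, so the error is below $\varepsilon$ for large $C_1$. Assume from here on that $n<S^{c_0}$.

STEP 2 (size of the statistic). All zeros of $T_m(1-2y/s)$ are positive, so its coefficients alternate in sign. Therefore

$$
|g_i|\le T_m(1+2/s)\le(6/s)^m .
$$

For terms, $1/s\le C(e+(\log V)/M)$. By the definition of $m_*$, a small $c_1$ gives $|g_i|\le S^{1/10}$ for both kinds of unit. It also makes each document block contain at least $c(1+n/m)$ coins.

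STEP 3 (mean of the statistic). The votes of a document are independent with a common mean $\psi_i$. Thus $\mathbb Eg_i=T_m(1-2\psi_i/s)$.

For a term $i$, replace the indicator that a word of document $d$ equals $i$ by a Poisson$(P_{id})$ number of occurrences. In total variation, this changes the law of the term's blocks by at most $N\sum_dP_{id}^2\le\kappa^2M/V\le\kappa^2V^{-1/2}$.

After the replacement the blocks are independent. Put $\nu=\lfloor N/4\rfloor D/(Vm)$. Each block contains a Poisson$(\nu V\bar p_i)$ number of independent coins with mean $x_i/(V\bar p_i)$. Let $\psi_i$ be the mean of the resulting vote. Then

$$
|\mathbb Eg_i-T_m(1-2\psi_i/s)|\le2\kappa^2V^{-2/5}\le1/2 .
$$

For both kinds of unit, $\psi_i$ has the sign of $x_i$, and

$$
c\,s\min\big\{1,|x_i|\sqrt{1+n/m}\big\}\le|\psi_i|\le s. \tag{10}
$$

For documents this is Lemma 2. For terms, the upper bound holds because an empty block votes zero. The lower bound follows from Lemma 2, from $1/\kappa\le V\bar p_i\le\kappa$, and from the fact that a Poisson$(\mu)$ variable is at least $\max\{1,\mu/2\}$ with probability at least $c\min\{1,\mu\}$.

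STEP 4 (concentration). Let $\bar g=S^{-1}\sum_ig_i$. For documents, apply Hoeffding's inequality to the independent $g_i$.

For terms, changing one word, together with its coin and block, changes $\bar g$ by at most $4V^{-9/10}$. There are at most $MV\le V^{3/2}$ words, so McDiarmid's inequality applies. In both cases, $|\bar g-\mathbb E\bar g|\le1/2$ outside an event of probability $2\exp(-cS^{3/10})\le S^{-L}$.

STEP 5 (the decision). Under the null, every $T_m(1-2\psi_i/s)$ lies in $[-1,1]$. Steps 3 and 4 give $\bar g\le2$, and the test accepts.

Under the alternative, (A3) gives a fraction $q\ge\varepsilon^a/\kappa$ of units with $x_i\le-\varepsilon$. By (8), $\log(10/q)\le C\log(n+m_*)$, where $C$ does not depend on $c_0$ or $C_1$.

For $y\in[0,1]$ we have $T_m(1+2y)=\cosh(2m\operatorname{arsinh}\sqrt y)\ge\frac12e^{m\sqrt y}$. For the violating units, (9) and (10) give

$$
m\sqrt{|\psi_i|/s}\ \ge\ c\min\Big\{m,\ \big(\varepsilon\sqrt{(n+m)m^3}\big)^{1/2}\Big\}\ \ge\ c\min\{\eta^{-1},\sqrt{C_1}\}\log(n+m_*).
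$$

Choose $\eta$ small and $C_1$ large, so that this exceeds $\log(10/q)$. Each violating unit then has $T_m(1-2\psi_i/s)\ge5/q$, and every other unit has a value of at least $-1$. Thus $\bar g\ge5-1-1=3$, and the test rejects. □

The next lemma puts all factorizations in $K\times K$ coordinates. Part (ii) is the familiar skeleton decomposition of a low-rank matrix.

**Lemma 4.** *(i) Suppose $0\le X\le\kappa'/V$ and $\sigma_K(X)\ge\sqrt{D/V}/\kappa'$. Let $U$ and $Z$ hold the $K$ leading left and right singular vectors of $X$, multiplied by $\sqrt V/\kappa'^2$ and $\sqrt D/\kappa'^2$. Then their entries lie in $[-1,1]$, and $\sigma_K(U'XZ/D)\ge\kappa'^{-5}$.*

*(ii) Suppose $P$ has a factorization in $\Gamma_K$ and $A=U'PZ/D$ is invertible. For invertible $W$ with $\mathbf 1'W=\mathbf 1'Z/D$, put*

$$
B_W=PZW^{-1}/D,\qquad\Theta_W=WA^{-1}U'P .
$$

*Then $B_W\Theta_W=P$, both factors have unit column sums, and $\Theta_WZ/D=W$. Every factorization $(B,\Theta)\in\Gamma_K$ of $P$ arises in this way, with $W=\Theta Z/D$ and $W^{-1}=A^{-1}U'B$.*

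*Proof.* (i) A singular triple satisfies $u=Xz/\sigma$ and $z=X'u/\sigma$. The Cauchy–Schwarz inequality gives $\|u\|_\infty\le\kappa'^2/\sqrt V$ and $\|z\|_\infty\le\kappa'^2/\sqrt D$. The matrix $U'XZ/D$ is diagonal, with entries $\kappa'^{-4}\sqrt{V/D}\,\sigma_k(X)$.

(ii) For any factorization, $A=(U'B)(\Theta Z/D)$, so both of these square factors are invertible. Hence $(PZ/D)A^{-1}U'P=B\Theta=P$. The remaining identities follow by substitution, using $\mathbf 1'P=\mathbf 1'$. □

*Proof of Theorem 3.* Throughout, $O(\cdot)$ applied to a matrix is entrywise.

STEP 1 (the preliminary estimates). For sign vectors $u$ and $z$, the quantity $u'\widehat P_1z/D$ is an average of $\lfloor N/4\rfloor D$ independent variables in $[-1,1]$. There are $2^{V+D}$ such pairs, and $V+D\le2ND/C_0$. By Hoeffding's inequality and bilinearity, $\|\widehat P_1-P\|_\square\le\delta_0D$ with probability at least $1-e^{-cND}$.

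On this event $\|\widetilde P-P\|_\square\le4\delta_0D$. For any $U,Z$ with entries in $[-1,1]$, it follows that

$$
\|U'(\widetilde P-P)Z/D\|\le\kappa_1^{-5}/2 . \tag{11}
$$

Apply Lemma 4(i) to $P$. The resulting matrices have norms at most $\sqrt V$ and $\sqrt D$, so (11) gives $\sigma_K(\widetilde P)\ge\sqrt{D/V}/\kappa_1$. Now apply Lemma 4(i) to $\widetilde P$ and use (11) again. The algorithm's $U$ and $Z$ have entries in $[-1,1]$, and $A=U'PZ/D$ satisfies $\|A^{-1}\|\le2\kappa_1^5$.

Given fold 1, Hoeffding's inequality yields $\|\widehat A-A\|\le\rho$, except with probability $Ce^{-cND\rho^2}\le Ce^{-cD/\log^3D}$. Condition on folds 1 and 2 and on these events. For all candidates,

$$
L_W=O(1),\qquad L_WP=\Theta_W+O(\rho).
$$

A large $C_4$ makes all scores admissible.

STEP 2 (a union bound). The conditional mean of $\hat\lambda_W$ is $\lambda(L_WP)$, and one word changes $\hat\lambda_W$ by at most $C/(ND)$. McDiarmid's inequality gives $\hat\lambda_W=\lambda(\Theta_W)+O(\rho)$, except with probability $2e^{-cD/\log^3D}$.

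By (8), there are at most $\min\{V,D\}^C$ candidates. Take $L$ large in Lemma 3. With total probability at least $1-\rho$, the events of Step 1, these estimates and the conclusions of Lemma 3 all hold simultaneously.

STEP 3 (coverage). Let $(B,\Theta)\in\Gamma_K$ factorize $P$. By Lemma 4(ii), $W^*=\Theta Z/D$ has entries in $[-1,1]$, and $\|W^{*-1}\|\le2K\kappa_1^5$. With $C_2=4K\kappa_1^5$, some candidate satisfies $W=W^*+O(\rho)$.

Then $L_WP=\Theta+O(\rho)$ and $VB_W=VB+O(\rho)$. Adding $C_3\rho$ to a score raises each document value by $C_3\rho$, and each term value by an amount between $C_3\rho/\kappa$ and $C_3\kappa\rho$. For large $C_3$, all $2K$ null hypotheses are true and $W$ is kept.

Since $\hat\lambda_W=\lambda(\Theta)+O(\rho)$, a large $C_5$ gives $\Lambda(P)\subseteq\widehat\Lambda$. This step has not used (A3).

STEP 4 (sharpness). Under (A3), Lemma 3 shows that every kept $W$ has $\Theta_W\ge-C\rho$ and $VB_W\ge-C\rho$.

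Each row of $W=\Theta_WZ/D$ has norm at least $1/C_2$. Hence each row of $\Theta_W$ has mean absolute value at least $c$. Its negative entries are $O(\rho)$, so $\bar\theta=\Theta_W\mathbf 1/D\ge c/2$.

For $h$ a large enough constant multiple of $\rho$, the matrices

$$
B^\dagger=(1-h)B_W+h\,\bar p\mathbf 1',\qquad\Theta^\dagger=(1-h)\Theta_W+h\,\bar\theta\mathbf 1'
$$

are therefore column stochastic. Since $B_W\bar\theta=\bar p$, their product is $P_t$ with $t=1-(1-h)^2\le2h$. Also $\lambda(\Theta^\dagger)=\hat\lambda_W+O(\rho)$. Monotonicity of $\Lambda(P_t)$ gives the second inclusion. □

## A.3 Proof of Theorem 2

STEP 1 (upper bounds). Theorem 3 and (A4) give $\mathcal R\le C\rho$, because the loss is at most 2 on the exceptional event.

For any estimator and any prior, Jensen's inequality gives

$$
\sum_{\mathbf w}f_\pi(\mathbf w)\,\mathbb E\big[d_H(R_\pi(\mathbf w),\widehat\Lambda)\mid\mathbf w\big]\le\sup_{P\in\mathcal P}\mathbb E_P\,d_H(\Lambda(P),\widehat\Lambda).
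$$

The triangle inequality then gives $\mathcal S\le2\mathcal R$.

It remains to show, for the Herfindahl contrast, that $\mathcal S\ge c\,r(n,m_*)$ for each kind of unit.

STEP 2 (a family of matrices). We use block diagonal matrices. There are $K-2$ *pure blocks*. Each has $\lfloor V/K\rfloor$ terms and $\lfloor D/(2K)\rfloor$ documents from each half of the contrast. Its documents are uniform on its terms.

The remaining documents and the remaining $V_0\ge2V/K$ terms form the *main block*, where

$$
P_{vd}=(1+x_dy_v)/V_0 .
$$

Let $J=\lfloor D/(5K)\rfloor$. Among the main documents with $w_d=1$, form $J$ *grid pairs* with values $x=\pm i/(2J)$, for $i=1,\dots,J$. Form also $J$ *edge pairs* with values $x=\pm(1/2+\xi_i)$. All other main documents have $x=0$. Define the term values $y_v$ in the same way, with $\lfloor V/(5K)\rfloor$ pairs of each type.

The $\xi_i$ lie in $[-1/4,1/4]$ for the kind of unit under study, and are zero for the other kind. Because $\sum_dx_d=\sum_vy_v=0$, the matrix $P$ is column stochastic. Its $K$ nonzero singular values are all of order $\sqrt{D/V}$. Thus (A1) and (A2) hold with constants that depend only on $K$.

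STEP 3 (the range and its stability). Put $X=\max_dx_d$, $Y=\max_vy_v$, and $p(s)=(\mathbf 1+sy)/V_0$ on the main terms. For any

$$
s_1\in[-1/Y,-X],\qquad s_2\in[X,1/Y], \tag{12}
$$

the topics $p(s_1)$, $p(s_2)$ and the $K-2$ pure distributions factorize $P$.

We claim that, for small $t\ge0$, every factorization $(B,\Theta)\in\Gamma_K$ of $P_t$ has $\Theta$ within $O(t)$ of one of these factorizations, up to labels. Constants in this step depend only on $K$.

Lemma 4, applied to $P_t$, gives $VB=O(1)$. Say that topic $k$ *serves* a block if $VB_{vk}\Theta_{kd}\ge c$ for some $v$ and $d$ in that block, where $c$ is a small constant. The entries of $VP_t$ outside the blocks are $O(t)$. A topic that serves a block therefore has entries $O(t)$, in both $VB$ and $\Theta$, outside that block. In particular, it serves only one block.

Each pure block is served by at least one topic. The main block is served by at least two, because its $2\times2$ submatrix at $x,y=\pm1/2$, multiplied by $V$, is bounded away from rank one. There are only $K$ topics, so these counts are exact. Label the main topics 1 and 2.

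The columns of $B$ lie in the column space of $P$. The main part of each topic is thus a non-negative multiple of some $p(s_k)$ with $|s_k|\le1/Y$. For $k=1,2$, the multiple is $1-O(t)$. Comparing coefficients of $y$, each main document satisfies

$$
x_d=s_1\Theta_{1d}+s_2\Theta_{2d}+O(t),\qquad\Theta_{1d}+\Theta_{2d}=1-O(t).
$$

Order the labels so that $s_1\le s_2$. Then $s_1\le-X+O(t)$ and $s_2\ge X-O(t)$. Replacing them by $\min\{s_1,-X\}$ and $\max\{s_2,X\}$ proves the claim, and with it (A4).

At $t=0$, the claim says that (12) describes all factorizations. A main document has Herfindahl index

$$
\frac12+\frac{(2x_d-s_1-s_2)^2}{2(s_2-s_1)^2}.
$$

The pure documents cancel in the contrast, and so do the constant and linear terms in $x_d$. Hence $\lambda=2\tau/(s_2-s_1)^2$, where $\tau=D^{-1}\sum_dx_d^2\ge c$. It follows that

$$
\Lambda(P)=\Big[\frac{\tau Y^2}{2},\ \frac{\tau}{2X^2}\Big]. \tag{13}
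$$

STEP 4 (two laws for the edge). Set

$$
m=\lceil8m_*\rceil,\qquad \ell^2=\frac{m}{e^3K(n+m)},\qquad\epsilon=\ell\Big(\frac{c_2\log(n+m)}{m}\Big)^2 .
$$

By (8), we can choose $c_2\le1/(8\kappa)$ so that $\epsilon\le\ell\le1/4$. The number $\epsilon$ has the same order as $r(n,m_*)$.

Let $\zeta_j=\frac\ell2(\cos(j\pi/m)-1)$ for $0\le j\le m$, and let $L_j$ be the associated Lagrange polynomials. The sign of $L_j(\epsilon)$ is $(-1)^j=T_m(1+2\zeta_j/\ell)$. Therefore

$$
\sum_j|L_j(\epsilon)|=T_m(1+2\epsilon/\ell)\le e^{2m\sqrt{\epsilon/\ell}}=(n+m)^{2c_2}.
$$

Define probability measures

$$
\mu_0\propto\sum_{j\text{ even}}L_j(\epsilon)\,\delta_{\zeta_j},\qquad
\mu_1\propto\delta_\epsilon+\sum_{j\text{ odd}}|L_j(\epsilon)|\,\delta_{\zeta_j}.
$$

By the interpolation formula, they have the same normalizing constant and the same moments up to order $m$. The measure $\mu_0$ is supported in $[-\ell,0]$, while $\mu_1(\{\epsilon\})\ge(n+m)^{-2c_2}$.

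Draw the $\xi_i$ independently from $\mu_0$ or from $\mu_1$. This gives two priors on $P$.

STEP 5 (the corpus cannot tell them apart). An edge pair of documents contains $b=2N$ words.

For terms, condition on the corpus obtained by merging the two members of each edge pair. Its law does not depend on the $\xi_i$. An edge pair then has a binomial number $b$ of occurrences, with mean at most $KM$. Only the member of the pair used in each occurrence remains to be revealed.

In both cases, different pairs are conditionally independent. Relative to $\xi=0$, the likelihood ratio for one pair is $\prod_{i=1}^b(1+\xi\varphi_i)$. Under $\xi=0$, the $\varphi_i$ are independent, centered and bounded by one. The coefficient of $\xi^j$ in this product therefore has second moment at most $\binom bj$. Also, $\mathbb E\binom bj\le(eKn/j)^j$.

The first $m$ moments of $\mu_0$ and $\mu_1$ agree, and their $j$-th moments differ by at most $2\ell^j$. The expected total variation distance for one pair is thus at most

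$$
\sum_{j>m}\ell^j\Big(\mathbb E\binom bj\Big)^{1/2}\le\sum_{j>m}\Big(\frac{n}{e^2(n+m)}\Big)^{j/2}\le\big(e^2(1+m/n)\big)^{-m/2}. \tag{14}
$$

For documents, either $m>2N$ and the first sum is zero, or $m\ge8\log D$ and (14) is at most $D^{-2}$.

For terms, put $u=(\log V)/M$. Then $m/n\ge u/\log(e+u)\ge\sqrt{e+u}-\sqrt e$, so $e^2(1+m/n)\ge\sqrt{e+u}$. Hence (14) is at most $(e+u)^{-m/4}\le V^{-2}$.

Summing over pairs, the two marginal laws of the corpus are within $1/S$ in total variation.

STEP 6 (conclusion). Condition both priors on the event $|\tau-\mathbb E\tau|\le\ell S^{-1/4}$. The mean $\mathbb E\tau$ is the same under both, because $m\ge2$. Condition the second prior also on having at least half the expected number of pairs with $\xi_i=\epsilon$.

The variance of $\tau$ is at most $C\ell^2/S$, and the expected number of such pairs is at least $cS^{3/4}$. By Chebyshev's inequality, the conditioning events have probability close to one when $C_0$ is large. The conditioned priors $\pi_0$ and $\pi_1$ therefore satisfy

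$$
\sum_{\mathbf w}\min\{f_{\pi_0}(\mathbf w),f_{\pi_1}(\mathbf w)\}\ge1/2 .
$$

We next check (A3). Within a pure block, all documents coincide and so do all terms. In the main block, the distances in (A3) are at most $K$ times the differences in $x$ or $y$.

The grid, together with the unit itself, gives every unit with value in $[-1/2,1/2]$ a fraction at least $ch$ of neighbors within $h$. It does the same for the values $\pm(1/2+\epsilon)$ when $h\ge2\epsilon$. For smaller $h$, the units that share such a value suffice, because $\mu_1(\{\epsilon\})\ge(n+m)^{-1/4}\ge\epsilon$ for large $C_0$, by (8). These constants depend only on $K$. Since $a\ge1$, both priors are supported in $\mathcal P$ once $\kappa\ge\kappa_0$.

For the kind of unit under study, the largest value ($X$ or $Y$) equals $1/2$ throughout the support of $\pi_0$. It equals $1/2+\epsilon$ throughout the support of $\pi_1$. The variation in $\tau$ is negligible relative to $\epsilon$, because $\epsilon/\ell\ge c/\log^2S$.

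By (13), the values of one endpoint of $\Lambda(P)$ on the two supports lie in intervals separated by at least $c\epsilon$. Its posterior means under $\pi_0$ and $\pi_1$ then differ by at least $c\epsilon$ for every possible corpus. Hence $\mathcal S\ge c\epsilon/2$.

Applying this to documents and to terms, and taking the larger bound, gives $\mathcal S\ge c\rho$. □
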